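# Global solutions to an electricity spot market EPEC with transmission losses: sufficiency of strong stationarity and a sharp existence threshold

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C33, 91A10, 91B26, 68Q17.

*Key words and phrases.* EPEC, strong stationarity, global Nash equilibrium, electricity spot market, transmission losses, NP-hardness.

**Abstract**

We study equilibria with positive bid coefficients in the spot market EPEC of Henrion, Outrata and Surowiec, on an arbitrary connected network with positive quadratic losses. Suppose first that there are no line limits. A strongly stationary point at which no idle generator has an incentive to enter is then a global Nash equilibrium, provided that no price exceeds twice the local marginal cost. The factor 2 is optimal. Pure equilibria exist whenever, at the competitive dispatch, the demand facing each producer has own-price elasticity above 2. If this 2 is replaced by any smaller constant, deciding existence is NP-hard, even when no generator is pivotal. The sufficiency and existence results extend to uncongested points of networks with line limits, with explicit constants depending on the spare capacities.

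## 1 Introduction

The subject of this paper is the passage from stationary points to true solutions in an equilibrium problem with equilibrium constraints (EPEC) describing an electricity spot market. We first show when strong stationarity certifies a global equilibrium. We then use the certificate to locate the threshold up to which equilibria are guaranteed to exist.

In the model of Henrion, Outrata and Surowiec [6], generators bid quadratic cost functions to an independent system operator (ISO), which dispatches them over a network with quadratic losses. For sufficiently small losses, [6] derives strong stationarity conditions for uncongested solutions. Its authors point out that an EPEC may have no solution, and that a point satisfying their conditions is not known to be one. They verify a single two-node example by plotting the profits. The difficulty is that a generator's profit is nonsmooth and need not be quasiconcave.

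Later work derived M-stationarity conditions for related models [1, 7]. The recent study [2] proves uniqueness of the ISO response and searches for equilibria numerically. Hu and Ralph [9] give sufficient conditions for pure equilibria, show that congestion affects their existence, and turn to local and stationary solution concepts; see also the nonexistence examples in [13]. Escobar and Jofré [3] treat general lossy networks with mixed strategies and solve a symmetric two-node market in pure strategies. The existence theorems of [12, 15] concern different games with one-parameter supply functions, and the complexity thresholds of [5] concern Cournot competition. We know of no earlier global certificate, sharp existence threshold or hardness result for the model of [6].

Our results require no smallness of the loss coefficients and no restriction on the topology. For networks without line limits they read as follows.

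- If no price exceeds twice the local marginal cost, then strong stationarity, together with a no-entry condition for idle generators, is necessary and sufficient for a global equilibrium (Theorem 4.1). The factor 2 cannot be increased (Proposition 7.1).
- Let $\varepsilon^0$ be the smallest own-price elasticity of the demand facing a producer at the competitive dispatch. It is obtained from one convex program. If $\varepsilon^0>2$, there is an equilibrium for every sufficiently small positive vector of quadratic bid coefficients (Theorem 5.1).
- For every $\varepsilon<2$, deciding existence is NP-hard on instances with $\varepsilon^0>\varepsilon$ (Theorem 6.1).

Theorems 4.1 and 5.1 also cover line limits, with modified constants. The reference point must then be uncongested, but deviations may congest lines. As in [6], we consider equilibria with positive bid coefficients, and the model has one generator per node, no production bounds and no loop-flow law.

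The main tool is a global bound on a generator's residual demand in terms of its slope at a single point (Proposition 3.1). The multipliers of strong stationarity supply exactly the weights needed in this bound. The residual demand viewpoint is classical [10], and its derivative in networks is studied in [16].

Section 2 recalls the model and Section 3 proves the bound. Sections 4, 5 and 6 treat sufficiency, existence and hardness. Section 7 contains two small examples.

## 2 The Spot Market Model

Consider a connected oriented simple graph with $N\ge2$ nodes and incidence matrix $B=(b_{ij})$, where $b_{ij}=1$ if line $j$ enters node $i$. Line $j$ has a loss coefficient $\rho_j>0$ and a limit $\hat y_j\in(0,\infty]$. Node $i$ has a demand $d_i\ge0$, with $d\ne0$, and a generator with true cost
$$C_i(q_i)=\gamma_iq_i+\delta_iq_i^2,\qquad \gamma_i>0,\ \delta_i\ge0 .$$
With $L_i(y)=\frac12\sum_j|b_{ij}|\rho_jy_j^2$, the feasible productions and flows form the convex set
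$$G=\{(q,y)\mid q+By\ge d+L(y),\ q\ge0,\ -\hat y\le y\le\hat y\}.$$
Generator $i$ bids the cost function $\alpha_iq_i+\beta_iq_i^2$. The dispatch solves
$$0\in\begin{pmatrix}\alpha+2[\operatorname{diag}\beta]q\\0\end{pmatrix}+N_G(q,y),\tag{1}$$
and generator $i$ earns $(\alpha_i+2\beta_iq_i)q_i-C_i(q_i)$.

**Definition 2.1.** A *market state* is a solution $(\alpha,\beta,q,y)$ of (1) with $\alpha,\beta>0$. It is *uncongested* if $|y_j|<\hat y_j$ for all $j$. Generator $i$ is *globally optimal* if no bid $(\alpha_i',\beta_i')\in\mathbb R^2$, combined with any corresponding solution of (1), gives it a larger profit. An *equilibrium* is a market state in which every generator is globally optimal.

Thus equilibria are the global solutions, with positive bids, of the EPEC (18) in [6]. We call line $j$ *limited* if $\rho_j\hat y_j<1$. By Lemma 3.1 below, the other limits do not bind.

## 3 Structural Properties

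If line $j$ joins $a$ and $b$, write $a\sim b$ and put $c_{ab}=1/\rho_j$, $\hat\theta_{ab}=\min\{1,\rho_j\hat y_j\}$. For a price vector $\lambda>0$ let $w_{ab}=\lambda_a/(\lambda_a+\lambda_b)$, and let $\theta_{ab}$ be the projection of $2w_{ab}-1$ onto $[-\hat\theta_{ab},\hat\theta_{ab}]$. The net export from $a$ to $b$ and the demand facing generator $a$ are
$$e_{ab}(\lambda)=c_{ab}\big(\tfrac12\theta_{ab}^2-\theta_{ab}\big),\qquad D_a(\lambda)=d_a+\sum_{b\sim a}e_{ab}(\lambda).\tag{2}$$
We will often use that $e_{ab}$ is a bounded, nonincreasing, Lipschitz function of $\log(\lambda_a/\lambda_b)$. Generator $i$ is called *pivotal* if $\lim_{\lambda_i\to\infty}D_i(\lambda)\ge0$.

Descriptions of the dispatch by prices, as in the next lemma, are known [2, 3, 8].

**Lemma 3.1.** *Let $(q,y)$ solve (1), and suppose that $\alpha_k+2\beta_kq_k>0$ whenever $q_k>0$. Then there is $\lambda>0$ such that the flow from $b$ to $a$ equals $c_{ab}\theta_{ab}$ on every line, and*
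$$q=D(\lambda)\ge0,\qquad \lambda_k\le\alpha_k+2\beta_kq_k\ \text{ with equality if }q_k>0.\tag{3}$$
*Conversely, every $\lambda>0$ satisfying (3) yields a solution of (1).*

*Proof.* Since $G$ has a Slater point, (1) is equivalent to its KKT system. Let $\lambda\ge0$ be the multiplier of the demand constraints. The system gives the second part of (3). It also says that the flow from $b$ to $a$ minimizes $\frac12(\lambda_a+\lambda_b)\rho_jy^2-(\lambda_a-\lambda_b)y$ on $[-\hat y_j,\hat y_j]$.

Suppose that $Z=\{k\mid\lambda_k=0\}$ is nonempty. Then $q=0$ on $Z$, and every line between $Z$ and its complement carries positive flow out of $Z$. Summing the demand constraints over $Z$ gives a contradiction; if $Z$ contains all nodes, we use $d\ne0$. Hence $\lambda>0$, all demand constraints are active, and the formulas follow. The converse follows from the same KKT system. $\square$

For a positive bid, the second part of (3) reads
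$$q_k=S_k(\lambda_k),\qquad S_k(p):=(p-\alpha_k)^+/(2\beta_k),$$
and $S_k$ is convex. Call $\lambda$ uncongested if $|2w_{ab}-1|<\hat\theta_{ab}$ on all lines. In that case $e_{ab}=2c_{ab}(1-w_{ab})^2-c_{ab}/2$, and we put
$$A_{ab}=-\lambda_a\frac{\partial e_{ab}}{\partial\lambda_a}=4c_{ab}w_{ab}(1-w_{ab})^2,\qquad A_a=\sum_{b\sim a}A_{ab},\tag{4}$$
$$R_{ab}=e_{ab}-c_{ab}\big(\tfrac12\hat\theta_{ab}^2-\hat\theta_{ab}\big)>0,\qquad \nu(\lambda)=\max_{a\sim b}\frac{A_{ab}}{R_{ab}},\tag{5}$$
where the maximum runs over ordered pairs. The number $R_{ab}$ is the spare import capacity of $a$ from $b$. We have $A_{ab}/R_{ab}\ge2w_{ab}$, with equality if the line is not limited. Thus $\nu(\lambda)\ge1$, and
$$\nu(\lambda)=1+\max_j\rho_j|y_j|<2\quad\text{if no line is limited.}\tag{6}$$

The weights $\kappa_{ab}=\lambda_aA_{ab}=4c_{ab}\lambda_a^2\lambda_b^2/(\lambda_a+\lambda_b)^3$ are symmetric. Let $(\mathcal Lh)_a=\sum_{b\sim a}\kappa_{ab}(h_a-h_b)$ be the associated Laplacian. Then
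$$\lambda_a\,dD_a=-(\mathcal L\,d\log\lambda)_a.\tag{7}$$
For $\tau\ge0$ define the normalized effective conductance
$$E_i(\lambda,\tau)=\frac1{\lambda_i}\min\Big\{\sum_{\text{lines }ab}\kappa_{ab}(h_a-h_b)^2+\sum_{k\ne i}\tau_k\lambda_k^2h_k^2\ \Big|\ h_i=1\Big\}.\tag{8}$$
By connectedness, the objective is strongly convex on $\{h_i=1\}$. Truncation shows that its minimizer $h$ lies in $[0,1]^N$. It satisfies
$$(\mathcal Lh)_k+\tau_k\lambda_k^2h_k=0\quad(k\ne i),\qquad(\mathcal Lh)_i=\lambda_iE_i.\tag{9}$$
The function $E_i$ is continuous, and it is positive if some $\tau_k>0$, $k\ne i$. Testing with the $i$th unit vector gives $E_i\le A_i$, hence $\tau_k\lambda_k^2h_k^2\le\lambda_iA_i$. Therefore $E_i\to A_i$ as $\min_k\tau_k\to\infty$, locally uniformly in $\lambda$.

We now compare an uncongested $\lambda$ with an arbitrary $\lambda'>0$. Put $u_k=\lambda_k'/\lambda_k$ and, for a given line, $w=w_{ab}(\lambda)$, $z=u_b/u_a$, $\bar z=w+(1-w)z$. Then
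$$w_{ab}(\lambda')=w/\bar z,\qquad1-w_{ab}(\lambda')=(1-w)z/\bar z.\tag{10}$$

**Lemma 3.2.** *For every $\nu\ge\nu(\lambda)$,*
$$e_{ab}(\lambda')-e_{ab}(\lambda)\le A_{ab}(\lambda)\,\frac{z^\nu-1}{\nu}.$$

*Proof.* If $a$ imports at the limit under $\lambda'$, the left side equals $-R_{ab}\le-A_{ab}/\nu$. Otherwise it is at most $2c_{ab}(1-w)^2(z^2/\bar z^2-1)$, by (10). The weighted arithmetic-geometric mean inequality gives $\bar z\ge z^{1-w}$, so this is at most $A_{ab}(z^{2w}-1)/(2w)$. Finally, $2w\le\nu$, and $(z^\nu-1)/\nu$ is nondecreasing in $\nu$. $\square$

**Proposition 3.1.** *Consider an uncongested market state with prices $\lambda$. Fix $i$, numbers $\tau_k\in\partial S_k(\lambda_k)$ for $k\ne i$, and $\nu\ge\nu(\lambda)$. If $\lambda'>0$ satisfies $D_k(\lambda')=S_k(\lambda_k')$ for all $k\ne i$, then*
$$D_i(\lambda')\le q_i-E_i(\lambda,\tau)\,\frac{1-(\lambda_i/\lambda_i')^\nu}{\nu}.\tag{11}$$

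*Proof.* Put $g_k=u_k^\nu$. Summing Lemma 3.2 over $b\sim a$ gives
$$D_a(\lambda')-q_a\le-\frac{(\mathcal Lg)_a}{\nu\lambda_ag_a}\quad\text{for all }a.\tag{12}$$
For $k\ne i$, convexity of $S_k$ and the inequalities $u-1\ge\log u\ge(1-u^{-\nu})/\nu$ give
$$D_k(\lambda')-q_k\ge\tau_k\lambda_k(u_k-1)\ge\tau_k\lambda_k\frac{g_k-1}{\nu g_k}.$$
Hence $(\mathcal Lg)_k+\tau_k\lambda_k^2(g_k-1)\le0$. Let $h\ge0$ be the minimizer in (8). Using (9), the symmetry of $\mathcal L$ and $\mathcal L\mathbf 1=0$, we obtain
$$\lambda_iE_i(g_i-1)=(\mathcal Lg)_i+\sum_{k\ne i}h_k\big[(\mathcal Lg)_k+\tau_k\lambda_k^2(g_k-1)\big]\le(\mathcal Lg)_i.$$
Inserting this in (12) for $a=i$ yields (11). $\square$

## 4 Characterization of Equilibria by Strong Stationarity

Throughout this section we fix an uncongested market state with prices $\lambda$. The Lerner index of generator $i$ is $\ell_i=1-C_i'(q_i)/\lambda_i$.

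### 4.1 The stationarity conditions and their necessity

Let $J=\nabla L(y)-B$ and $H=\sum_k\lambda_k\nabla^2L_k(y)$. Written out, conditions (38)-(39) of [6] say that generator $i$ is *strongly stationary* if there are vectors $v,\pi,\xi$ indexed by nodes, and $s$ indexed by lines, such that
$$\begin{gathered}v_i=q_i,\qquad\gamma_i-\alpha_i+2(\delta_i-\beta_i)q_i=\pi_i+\xi_i,\qquad2\beta_kv_k=\pi_k+\xi_k\quad(k\ne i),\\ v=Js,\qquad Hs+J^T\pi=0,\\ \xi_k=0\text{ if }\lambda_k>\alpha_k,\qquad v_k=0\text{ if }\lambda_k<\alpha_k,\qquad v_k\le0\le\xi_k\text{ if }\lambda_k=\alpha_k.\end{gathered}\tag{13}$$
A local condition cannot detect an idle generator that overbids by a wide margin. We therefore add the *no-entry condition*
$$q_i=0\ \Longrightarrow\ \gamma_i\ge\lambda_i.\tag{14}$$
For an idle generator, (14) implies (13) with $v=\pi=0$ and $s=0$.

**Lemma 4.1.** *A generator with $q_i>0$ is strongly stationary if and only if*
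$$q_i=\ell_iE_i(\lambda,\tau)\quad\text{for some }\tau_k\in\partial S_k(\lambda_k),\ k\ne i.\tag{15}$$

*Proof.* The column of $[\operatorname{diag}\lambda]J$ belonging to the line $ab$ has the two nonzero entries $\pm2\lambda_a\lambda_b/(\lambda_a+\lambda_b)$. The matrix $H$ is diagonal with entries $\rho_j(\lambda_a+\lambda_b)$. Writing $\pi_k=-\lambda_k\tilde h_k$ and eliminating $s$, the second line of (13) becomes $\lambda_kv_k=(\mathcal L\tilde h)_k$.

The other two lines give $\tilde h_i=\ell_i$ and, for $k\ne i$, $v_k=\tau_k\pi_k$ with some $\tau_k\in\partial S_k(\lambda_k)$. So $\tilde h=\ell_ih$ with $h$ from (9), and $v_i=q_i$ becomes (15). Conversely, (15) forces $\ell_i>0$. The same formulas then define $\pi\le0$ and $v$, and (13) holds with $\xi_i=0$ and $\xi_k=(2\beta_k\tau_k-1)\pi_k$. $\square$

**Proposition 4.1.** *A globally optimal generator is strongly stationary and satisfies (14).*

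*Proof.* Let $\tau_k^+$ and $\tau_k^-$ be the right and left derivatives of $S_k$ at $\lambda_k$. For either sign, consider the system
$$\lambda_i'=p,\qquad D_k(\lambda')=q_k+\tau_k^\pm(\lambda_k'-\lambda_k)\quad(k\ne i).$$
By (7), (9) and the implicit function theorem, it has a smooth solution for $p$ near $\lambda_i$. Along this solution,
$$\frac{d\log\lambda_k'}{d\log p}=h_k\ge0,\qquad\frac{dD_i}{d\log p}=-E_i(\lambda',\tau^\pm).$$
If $\pm(p-\lambda_i)\ge0$ is small, then $\pm(\lambda_k'-\lambda_k)\ge0$, so $D_k(\lambda')=S_k(\lambda_k')$ for $k\neq i$. Provided that $D_i(\lambda')\ge0$, generator $i$ realizes $\lambda'$ by bidding $(p-2\beta_iD_i(\lambda'),\beta_i)$. The one-sided derivatives of its profit with respect to $p$ are $q_i-\ell_iE_i(\lambda,\tau^\pm)$.

If $q_i>0$, optimality gives $\ell_iE_i(\lambda,\tau^-)\le q_i\le\ell_iE_i(\lambda,\tau^+)$, and (15) follows by the intermediate value theorem. If $q_i=0$, another generator produces, so $E_i(\lambda,\tau^-)>0$. Lowering $p$ is then feasible, and optimality gives $\ell_i\le0$. $\square$

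**Remark 4.1.** We gave a direct proof because Proposition 3.1 of the preprint [6] needs an additional hypothesis, such as surjectivity of $\nabla_x\Theta$, which fails in the market model. For $\Theta(x,w)=(w_1-x,w_2-x)$ and $\Gamma=\mathbb R^2_+$, the vector $(0,1,-1)$ is a regular normal to the graph of the solution map at the origin, but is not of the form stated there. The proof above confirms the necessity of (13) for arbitrary positive losses.

### 4.2 Sufficiency

**Theorem 4.1.** *Consider an uncongested market state and a generator $i$ with*
$$\ell_i\,\nu(\lambda)\le1.\tag{16}$$
*Then $i$ is globally optimal if and only if it is strongly stationary and satisfies (14). If no line is limited, (16) holds whenever $\lambda_i\le2C_i'(q_i)$.*

*Proof.* Necessity is Proposition 4.1, and the last sentence follows from (6).

For sufficiency, note that the current profit is nonnegative, since $\ell_i>0$ if $q_i>0$. A profitable deviation therefore has positive output $q_i'$ and a positive price. By Lemma 3.1 it produces a vector $\lambda'$ as in Proposition 3.1, with $q_i'=D_i(\lambda')$. Put $x=\lambda_i'/\lambda_i$.

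If $q_i=0$, then (11) and $q_i'>0$ give $x<1$. Thus $\lambda_i'<\gamma_i$, and the deviation makes a loss.

If $q_i>0$, apply (11) with $\tau$ from (15) and $\nu=1/\ell_i$. It becomes
$$q_i'\le q_i\,x^{-1/\ell_i}.$$
By convexity of $C_i$, the gain from deviating is at most $\lambda_i[(x-1+\ell_i)q_i'-\ell_iq_i]$. Since $1/\ell_i\ge1$, Bernoulli's inequality gives $x-1+\ell_i\le\ell_ix^{1/\ell_i}$. Hence the gain is nonpositive. $\square$

**Remark 4.2.** Without limited lines, (16) reads $(\lambda_i-C_i'(q_i))\max_j\rho_j|y_j|\le C_i'(q_i)$. If no line loses more than 5% of its flow at the reference point, this covers prices up to 21 times marginal cost.

## 5 Existence of Equilibria

We construct equilibria with nearly flat marginal bids. For $\lambda>0$ put $\ell_i(\lambda)=1-C_i'(D_i(\lambda)^+)/\lambda_i$ and
$$\Pi_i(p;\lambda)=p\,D_i(p,\lambda_{-i})-C_i(D_i(p,\lambda_{-i})).$$
This is the profit of generator $i$ when the other prices are frozen. We consider it only for those $p>0$ with $D_i\ge0$. It is continuous and piecewise smooth. With the convention $A_{ib}=0$ on congested lines, we have, away from the kinks,
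$$\Pi_i'=D_i-\ell_iA_i.\tag{17}$$

We use the Poincaré-Miranda theorem [11]: a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component is nonnegative on the lower and nonpositive on the upper $i$th face.

**Lemma 5.1.** *Let $Q$ be a compact box of positive, uncongested price vectors. Assume the following.*

1. *There is $\zeta\in(0,1)$ such that, for each $i$, $D_i\ge\ell_i^+A_i$ on the lower and $D_i\le\zeta\ell_i^+A_i$ on the upper $i$th face.*
2. *If $\lambda\in Q$ satisfies $D_k=\ell_k^+A_k$ for all $k$, then every generator $i$ with $\ell_i\nu(\lambda)\ge1$ is not pivotal, has $\lambda_i$ as the unique maximizer of $\Pi_i(\cdot\,;\lambda)$, and has $\Pi_i''(\lambda_i;\lambda)<0$.*

*Then there is $\bar\beta>0$ such that every $\beta\in(0,\bar\beta)^N$ belongs to an equilibrium with prices in $Q$.*

*Proof.* Put $\tau_k=1/(2\beta_k)$. For small $\beta$ we have $\zeta A_i\le E_i\le A_i$ on $Q$. Hence there is $\lambda\in Q$ with $D_i=\ell_i^+E_i$ for all $i$. Set $q=D(\lambda)\ge0$ and $\alpha_k=\lambda_k-2\beta_kq_k>0$. This is a market state with $\tau_k\in\partial S_k(\lambda_k)$. Its producing generators satisfy (15) and its idle generators satisfy (14).

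Suppose that, along a sequence $\beta\to0$, a fixed generator $i$ has a profitable deviation, with prices $\lambda'$, own price $p$ and output $q'>0$. We may assume $\lambda\to\lambda^*$, where $\lambda^*$ solves the system in assumption 2. By Theorem 4.1 and continuity, $\ell_i(\lambda^*)\nu(\lambda^*)\ge1$. So $q^*:=D_i(\lambda^*)>0$, and assumption 2 applies to $i$.

We first show that $(p,q')\to(\lambda_i^*,q^*)$. By (3) and the boundedness of $D$, we have $\lambda_k'\le\lambda_k^*+o(1)$ for $k\ne i$. Hence $q'\le D_i(p,\lambda_{-i}^*)+o(1)$. As $i$ is not pivotal, $p$ stays bounded. Any limit point $(\tilde p,\tilde q)$ yields a profit of at least $\Pi_i(\lambda_i^*;\lambda^*)>0$ and satisfies $0<\tilde q\le D_i(\tilde p,\lambda_{-i}^*)$. If the last inequality were strict, raising $\tilde p$ until equality holds would give a value of $\Pi_i$ above its maximum. So equality holds, and uniqueness of the maximizer proves the claim.

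Now consider the system
$$\mu_i=p,\qquad\mu_k=\alpha_k+2\beta_kD_k(\mu)\quad(k\ne i).$$
By the implicit function theorem, it has a smooth, locally unique solution $\mu(p,\alpha,\beta)$ near $(p,\alpha,\beta)=(\lambda_i^*,\lambda^*,0)$. For late terms of the sequence, $\tilde\Pi(p)=pD_i(\mu)-C_i(D_i(\mu))$ is therefore concave on a fixed interval around $\lambda_i^*$. At $p=\lambda_i$ we have $\mu=\lambda$ and, by (7) and (9), $\tilde\Pi'(\lambda_i)=q_i-\ell_iE_i=0$.

At the deviation price $p$ we have $\lambda'\le\mu$. Otherwise take $k\ne i$ maximizing $\lambda_k'/\mu_k>1$. Then $D_k(\lambda')\le D_k(\mu)$, and (3) gives the contradiction $\lambda_k'\le\mu_k$. Consequently $q'\le D_i(\mu)$. Near $(\lambda_i^*,q^*)$, profit increases with output, because $\ell_i(\lambda^*)>0$. So the deviation earns at most $\tilde\Pi(p)\le\tilde\Pi(\lambda_i)$, which is the current profit. This is a contradiction. $\square$

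The *competitive dispatch* is the dispatch under the truthful bids $(\gamma,\delta)$. By Lemma 3.1 it has prices $\lambda^0>0$ and outputs $q^0=D(\lambda^0)$ with $\lambda_i^0\le C_i'(q_i^0)$, and equality holds if $q_i^0>0$. Assume it is uncongested, and let the superscript $0$ denote evaluation at $\lambda^0$. Put
$$\varepsilon^0=\min_{i:\,q_i^0>0}\frac{A_i^0}{q_i^0},\qquad\nu^0=\max\Big(\{1\}\cup\Big\{\frac{A_{ab}^0}{R_{ab}^0}\ \Big|\ ab\text{ limited}\Big\}\Big).$$
By (4), $A_i^0/q_i^0$ is the own-price elasticity of $D_i$ at $\lambda^0$.

**Theorem 5.1.** *Suppose that the competitive dispatch is uncongested and that $\varepsilon^0>1+\nu^0$. If no line is limited, these hypotheses reduce to $\varepsilon^0>2$. Let $1/\varepsilon^0<\Lambda<1/(1+\nu^0)$. Then there is $\bar\beta>0$ such that every $\beta\in(0,\bar\beta)^N$ belongs to an uncongested equilibrium with*
$$\lambda^0\le\lambda\le\lambda^0/(1-\Lambda).$$

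*Proof.* Put $U=1/(1-\Lambda)$, so that $U-1<1/\nu^0\le1$. We apply Lemma 5.1 to $Q=\prod_i[\lambda_i^0,U\lambda_i^0]$.

*Step 1: $Q$ is uncongested.* Use (10) with base point $\lambda^0$. The import of $a$ from $b$ increases only if $z<1$. For $1/U\le z\le1$ the increase, computed without regard to the limit, is
$$2c_{ab}(1-w)^2\Big(1-\frac{z^2}{\bar z^2}\Big)=A_{ab}^0\,\frac{(1-z)(\bar z+z)}{2\bar z^2}\le A_{ab}^0\,\frac{1-z}{z}\le A_{ab}^0(U-1).$$
On a limited line this is less than $R_{ab}^0$.

For the remaining steps, fix $i$ and $\lambda\in Q$, and evaluate all functions at $(p,\lambda_{-i})$.

*Step 2: low and high prices.* If $p\le\lambda_i^0$, then $D_i\ge q_i^0$ and hence $\ell_i\le0$. This gives the condition on the lower face, and $\Pi_i'\ge D_i$.

If $p\ge U\lambda_i^0$, then $w_{ib}\ge w_{ib}^0$ for all $b\sim i$. We claim that
$$e_{ib}-A_{ib}/\varepsilon^0\le e_{ib}^0-A_{ib}^0/\varepsilon^0.$$
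On an uncongested line the left side equals $2c_{ib}(1-w_{ib})^2(1-2w_{ib}/\varepsilon^0)-c_{ib}/2$, which decreases in $w_{ib}$ because $\varepsilon^0>2$. On a congested line it equals $e_{ib}^0-R_{ib}^0$, and $R_{ib}^0>A_{ib}^0/\varepsilon^0$ holds on every line. Summing over $b$ gives
$$D_i\le A_i/\varepsilon^0\qquad(p\ge U\lambda_i^0).\tag{18}$$
In this range we also have $D_i\le q_i^0$. So if $D_i>0$, then $C_i'(D_i)\le\lambda_i^0$ and $\ell_i\ge\Lambda$. Thus $D_i\le\zeta\ell_i^+A_i$ with $\zeta=1/(\Lambda\varepsilon^0)<1$. This gives the condition on the upper face, and $\Pi_i'<0$ as long as $D_i>0$. Moreover, $i$ is not pivotal, since $\lim_{p\to\infty}D_i=q_i^0-\sum_bR_{ib}^0<0$.

*Step 3: intermediate prices.* Let $p=u\lambda_i^0$ with $1\le u\le U$, and suppose that $D_i>0$ and $\Pi_i'=0$. We show that $\Pi_i''<0$. Drop the index $i$, let a dot denote $d/d\log p$, and put $T=2\delta A/p\geq 0$. Then
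$$\dot D=-A,\qquad\dot\ell=1-\ell+T,\qquad-2A<\dot A<A,$$
the last because $\dot A_{ib}=(1-3w_{ib})A_{ib}$. As $\ell=D/A>0$, (17) gives $p\Pi''<A(3\ell-2-T)$. Suppose, for a contradiction, that
$$3\ell>2+T.\tag{19}$$

While $D\ge0$, the derivative of $D/A$ with respect to $\log p$ is at least $-1-D/A$. Hence $p(1+D/A)$ is nondecreasing. By (18), $D/A$ falls from $\ell>2/3$ to $1/2$ before the price reaches $U\lambda^0$. Therefore $\frac53u<\frac32U<3$, so $u<9/5$ and $u^3<6$.

On each line at $i$ we have $z\in[1/u,2/u]$ and $\bar z\le\max\{1,z\}$. So (10) gives
$$A_{ib}/A_{ib}^0=z^2/\bar z^3\ge\min\{u^{-2},u/2\}>u/6.$$
Also $q^0>0$, since otherwise $\gamma\ge\lambda^0$ and $\ell<1/2$. With $g=\gamma/\lambda^0$ we thus have $2\delta q^0=(1-g)\lambda^0$. Together with $A^0>2q^0$, this yields $T\ge(1-g)/3$. On the other hand, $D=\ell A$ implies $1-\ell=g/u+\ell T$. By (19),
$$1-T>3(1-\ell)=3g/u+3\ell T\ge g+2T.$$
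Hence $1>g+3T\ge1$, which is absurd.

*Conclusion.* Step 2 verifies assumption 1 of Lemma 5.1. A generator as in assumption 2 has $D_i>0$ and $\Pi_i'(\lambda_i;\lambda)=0$. On the interval $\{p\mid D_i>0\}$, the function $\Pi_i$ increases up to $\lambda_i^0$, decreases beyond $U\lambda_i^0$, and in between has only critical points with $\Pi_i''<0$. So $\lambda_i$ is its unique maximizer, and assumption 2 holds. $\square$

## 6 Hardness below the Threshold

**Theorem 6.1.** *Fix $\varepsilon<2$. Deciding whether an equilibrium in the sense of Definition 2.1 exists is NP-hard, even for instances with rational data, linear true costs, no line limits, no pivotal generator and $\varepsilon^0>\varepsilon$. Some of these instances have no equilibrium.*

We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete [14]. The logical design, in which a violated clause triggers a cycle of best responses, is standard for finite games; cf. [4]. The work lies in realizing it in the market, where every node is strategic and has two continuous bid parameters.

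### 6.1 A generator with two optimal prices

Let $\eta>0$ be small. Consider a generator with $\gamma=1$, $\delta=0$ and demand $1/(4\eta^2)-\eta/2$. Join it by a line with $c=1/(2\eta^2)$ to a node with fixed price $\eta$, and by a line with $c=\eta$ to a node with fixed price $P$. By (2), its demand and profit are
$$D^\circ(p)=\frac1{(p+\eta)^2}+\eta\Big(\frac{2P^2}{(p+P)^2}-1\Big),\qquad\Pi^\circ(p)=(p-1)D^\circ(p).$$
We have $D^\circ(\infty)=-\eta<0$, and the elasticity at $p=1$ is at least $2/(1+\eta)^4$.

**Lemma 6.1.** *For all small $\eta$ there is $P$ such that $\Pi^\circ$ has exactly two global maximizers $p_0<p_1$, both with negative second derivative. As $\eta\to0$, $p_0\to2$ and $p_1\to\infty$.*

*Proof.* Let $f(p)=(p-1)/p^2$ and $\varphi(x)=x(2(1+x)^{-2}-1)$. Each has a unique maximizer on $(0,\infty)$, with negative second derivative there. The maxima are $f(2)=1/4$ and $\varphi(x^*)=\varphi^*>0$, where $x^*<1$. Put $P=s/\eta$ with $s\varphi^*\in[1/8,1/2]$. Then
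$$\Pi^\circ(p)=\frac{p-1}{(p+\eta)^2}+\Big(1-\frac1p\Big)s\,\varphi(p/P).$$
As $\eta\to0$, we have $\Pi^\circ\to f$ and $\Pi^\circ(P\,\cdot)\to s\varphi$ in $C^2_{\rm loc}(0,\infty)$, uniformly in $s$.

Moreover, $\Pi^\circ\le0$ on $(0,1]$, $\Pi^\circ\le(1+s)/K$ on $[K,P/K]$, and $\Pi^\circ\le1/P$ on $[P,\infty)$. Taking $K$ large, we see that for small $\eta$ there are just two candidates for a global maximizer, one near $2$ and one near $Px^*$. Both are nondegenerate. Their values depend continuously on $s$ and are close to $1/4$ and $s\varphi^*$. So they coincide for some $s$. $\square$

Fix a rational $\eta$ so small that $2/(1+\eta)^4>\varepsilon$, $f(p_1)<f(p_0)$ and $(p_1-1)/2>2p_0+2p_0^2/p_1$. Define
$$M(s)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\frac{2(p_a-1)s^2p_b^2}{(p_a+sp_b)^2}.$$
Then $M(1)>0$ by the choice of $\eta$. Expanding in $1/s$ and in $s$ gives
$$\lim_{s\to\infty}sM(s)=4\big[p_1(p_1-1)-p_0(p_0-1)\big]\Big(\frac1{p_0}-\frac1{p_1}\Big)>0,$$
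$$\lim_{s\to0}s^{-2}M(s)=2(p_1^2-p_0^2)\big(f(p_1)-f(p_0)\big)<0.$$
Fix an integer $\sigma$ with $M(s)>0$ for $s\ge\sigma$ and $M(s)<0$ for $s\le1/\sigma$.

A *switch of level* $l\in\{0,1,2\}$ is a generator as above, with its cost and its two fixed prices multiplied by $\sigma^l$. For a switch $i$ we write $D_i^\circ$ and $\Pi_i^\circ$ for the scaled functions, and $p_{i,0}$, $p_{i,1}$ for its two optimal prices.

### 6.2 The network

We join certain pairs of switches by weak lines with $c_{ik}=t\omega_{ik}$, and add $t\Delta_i$ to the demand of switch $i$. Here $t>0$ is small. If each neighbor $k$ has price $p_{k,x_k}$, with $x_k\in\{0,1\}$, this adds $t\psi_i(p,x)$ to the profit of $i$, where
$$\psi_i(p,x)=(p-\gamma_i)\Big[\Delta_i+\sum_k\omega_{ik}\Big(\frac{2p_{k,x_k}^2}{(p+p_{k,x_k})^2}-\frac12\Big)\Big].$$
The incentive to choose the high price is
$$I_i(x):=\psi_i(p_{i,1},x)-\psi_i(p_{i,0},x)=b_i+\gamma_i\sum_k\omega_{ik}M(\gamma_k/\gamma_i)\,x_k.$$
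The constant $b_i$ can be set freely through $\Delta_i$. The coefficient of $x_k$ is negative if $k$ has a lower level than $i$, and positive otherwise. Call $x$ *stable* if $(2x_i-1)I_i(x)>0$ for all $i$.

Given a formula and a small rational $\omega>0$, we use the following switches and weights $\omega_{ik}$.

- For each variable, take $X,X'$ of level 1 and $\bar X$ of level 2. Join $X$ to $X'$ with weight $1$, and to $\bar X$ with weight $\omega$.
- For each clause, take $Y$ of level 0 and $Y'$ of level 1. Join $Y$ with weight $\omega^2$ to $Y'$ and to the switches $X$ or $\bar X$ representing its literals.
- To make the graph connected, join the switches $X'$ in a path with weights $\omega^2$.

The degrees are bounded. So, for $\omega$ small and independent of the formula, we can choose rational $\Delta_i$ from a fixed finite set such that $|I_i|$ is bounded away from zero and its sign imposes these rules:

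- $X$ and $X'$ copy each other, and $\bar X$ negates $X$;
- $Y$ is the disjunction of $Y'$ and its literals, and $Y'$ negates $Y$.

The two rules of a clause are consistent exactly when one of its literals is true. Hence a stable $x$ exists if and only if the formula is satisfiable.

Finally, let $1/t$ be a large integer and $n=t^{-2}$. Replace each node with fixed price $r$ by a *reservoir*. This is a complete graph on $n$ nodes with $c=n^4$ on every line, and one of its nodes is attached to the switch. Each node has demand $n$ and the same linear cost, with a rational coefficient in $[r,r(1+1/n)]$. Below, implied constants depend on $\eta,\sigma,\omega$, but not on $t$ or the formula.

**Lemma 6.2.** *In any equilibrium, the prices in a reservoir equal $r(1+O(1/n))$. This remains true after a switch deviates to a bid $(p,0)$ with $p>0$.*

*Proof.* Let $\lambda>0$ be any vector with $D(\lambda)\ge0$. Let $a$ and $b$ have the highest and the lowest price in the reservoir. By (2), $0\le D_a\le n+O(1)-n^4\theta_{ab}/2$. So all prices in the reservoir agree up to a factor $1+O(n^{-3})$. Its internal losses are then $O(1)$, and its total output is $n^2+O(1)$.

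Now consider an equilibrium and use Proposition 4.1. Some generator in the reservoir produces, and its price exceeds its cost. If another one is idle, its price is at most its cost, and the first claim follows. Otherwise let $i$ have the least output, so that $q_i\le n+O(1)$. Since $\alpha_k>0$, the numbers in (15) satisfy $\tau_k\lambda_k\ge q_k$. Keep in (8) only the terms of the other reservoir nodes $k$ and of the lines $ik$. This gives
$$\lambda_iE_i\ge\frac12\sum_k\min\{\kappa_{ik},\lambda_kq_k\}\ge\lambda_in^2/3.$$
Hence $\ell_i=O(1/n)$, and again the first claim follows.

For the second claim, note that $S_k(p)/p$ is nondecreasing. If all prices in the reservoir rise, or all fall, by at least a given factor, then so does its total output. By the first paragraph, the prices can thus change only by a factor $1+O(n^{-2})$. $\square$

### 6.3 Proof of Theorem 6.1

We fix $t$ sufficiently small, independently of the formula. The instance then has linear size and rational data from a fixed finite set. Since $D(\gamma)>0$, the competitive prices are $\lambda^0=\gamma$. Switches have elasticity at least $2/(1+\eta)^4-O(t)>\varepsilon$, and reservoir nodes have elasticity of order $n^4$. No generator is pivotal. It remains to show that an equilibrium exists if and only if a stable $x$ does.

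Whenever the reservoir prices are as in Lemma 6.2, every switch satisfies
$$D_i(p,\lambda_{-i})=D_i^\circ(p)+O(t)\quad\text{uniformly in }p.\tag{20}$$
In particular, $D_i\ge0$ forces $p=O(1)$. If also $\lambda_k=p_{k,x_k}+O(t^{1/2})$ for the neighboring switches, then for bounded $p$,
$$\Pi_i(p;\lambda)=\Pi_i^\circ(p)+t\psi_i(p,x)+O(t^{3/2}).\tag{21}$$

*An equilibrium yields a stable $x$.* Let switch $i$ deviate to the bid $(p_{i,a},0)$, where $a\in\{0,1\}$. The resulting prices satisfy $\lambda_i'\le p_{i,a}$ by (3). By (20) its output is positive, so $\lambda_i'=p_{i,a}$, and it earns $\max\Pi_i^\circ+O(t)$. Its equilibrium profit is $\Pi_i^\circ(\lambda_i)+O(t)$. By Lemma 6.1, therefore, $\lambda_i=p_{i,x_i}+O(t^{1/2})$ for some $x_i\in\{0,1\}$.

Under the same deviation, every other switch $k$ satisfies
$$S_k(\lambda_k')-S_k(\lambda_k)=D_k^\circ(\lambda_k')-D_k^\circ(\lambda_k)+O(t).$$
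Since $S_k$ is nondecreasing and $D_k^\circ$ has a negative derivative, $\lambda_k'=\lambda_k+O(t)$. So (21) applies before and after the deviation. Taking $a=1-x_i$, switch $i$ gains at least $t(1-2x_i)I_i(x)-O(t^{3/2})$. This must be nonpositive, and $|I_i|$ is bounded away from zero. Thus $x$ is stable.

*A stable $x$ yields an equilibrium.* Apply Lemma 5.1 to the box given by $|\lambda_i-p_{i,x_i}|\le t^{1/2}$ for switches and $\gamma_k\le\lambda_k\le\gamma_k(1+1/n)$ for reservoir nodes.

A reservoir node has $\ell_k=0$ and $D_k\ge n-O(1)>0$ on its lower face. On its upper face it has $D_k\le n+O(1)$ and $\ell_kA_k\ge n^4/3$. Throughout the box, $\ell_k\nu(\lambda)\le2/n<1$.

For a switch, $\Pi_i(\cdot\,;\lambda)=\Pi_i^\circ+O(t)$ in $C^2$ on fixed neighborhoods of $p_{i,0}$ and $p_{i,1}$. Hence $\Pi_i''<0$ there, $\Pi_i'>0$ on the lower face and $\Pi_i'<0$ on the upper face. Since $\ell_i>0$ on the box, (17) and compactness give assumption 1. By (21) and stability, the local maximum near $p_{i,x_i}$ exceeds the other one by $t|I_i(x)|-O(t^{3/2})>0$. Outside the two neighborhoods, $\Pi_i$ is smaller by a fixed amount. This gives assumption 2. $\square$

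## 7 Two Small Examples

The first example shows that the bound (16) is sharp for every value $\nu(\lambda)>1$.

**Proposition 7.1.** *Let $\nu^*>1$ and $\ell^*>1/\nu^*$. There is a three-node market without equilibrium that has an uncongested market state with $\nu(\lambda)=\nu^*$, in which all generators produce, are strongly stationary and have $\ell_i<\ell^*$. If $\nu^*<2$, no line limits are needed.*

*Proof.* Take the path $1\sim2\sim3$ with $c_{12}=1$, $c_{23}$ large, no limit on line $23$, $d_2=d_3=1$ and $\lambda_2=\lambda_3=1$. If $\nu^*<2$, put no limit on line $12$ and choose $\lambda_1$ with $2w_{12}=\nu^*$. Otherwise put $\lambda_1=1$ and choose the limit so that $\hat\theta_{12}(2-\hat\theta_{12})=1/\nu^*$. In both cases, $\nu(\lambda)=A_{12}/R_{12}=\nu^*$.

Let $d_1=\hat\theta_{12}-\frac12\hat\theta_{12}^2+\eta$ with $\eta>0$ small, and let $q=D(\lambda)$. Then $q>0$ and $q_1=R_{12}+\eta$. For small $\beta>0$ set
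$$\tau_k=1/(2\beta_k),\qquad\alpha_i=\lambda_i-2\beta_iq_i,\qquad\delta_i=0,\qquad\gamma_i=\lambda_i\big(1-q_i/E_i(\lambda,\tau)\big).$$
Then (15) holds, $\ell_1$ is arbitrarily close to $1/\nu^*$, and $\ell_2,\ell_3$ are arbitrarily small. In particular, $\gamma>0$. But generator 1 produces at least $\eta$ whatever it bids, so its profit is unbounded. $\square$

Letting $\nu^*\uparrow2$ shows that the factor 2 in Theorem 4.1 is optimal. The network with a limited line and with $\gamma=\lambda$ has no equilibrium, while $\varepsilon^0$ is arbitrarily close to $\nu^0$. So, with line limits, the threshold $1+\nu^0$ of Theorem 5.1 is optimal up to at most the additive term 1.

Finally, consider two identical generators with linear cost $\gamma$, demand $d$ at each node, and one line with loss coefficient $\rho$ and no limit. Suppose that $2\rho d<1$. In a symmetric state, $\nu(\lambda)=1$ and $E_i=1/(2\rho+2\beta/\lambda)$. Hence (15) gives
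$$\lambda=\frac{\gamma+2\beta d}{1-2\rho d},\qquad\alpha=\lambda-2\beta d>0.$$
By Theorem 4.1, this is a global equilibrium for every $\beta>0$. As $\beta\to0$, we recover the price $\gamma/(1-2\rho d)$ of Escobar and Jofré [3]. Here $\varepsilon^0=1/(2\rho d)$ may lie below 2. Individual markets can thus have equilibria below the threshold, although by Theorem 6.1 it is NP-hard to recognize them in general.
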